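# Minimax rates for American option pricing from whole paths of a time-homogeneous diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately American options can be priced when one transition operator is learned and reused at all exercise dates. The data are $n$ continuously recorded paths of $d$ log-prices. They follow a time-homogeneous, uniformly elliptic risk-neutral diffusion with known cost of carry and unknown $\beta$-Hölder local covariance. The loss is the largest pricing error over Lipschitz semiconvex payoffs and over spots in a bounded window. Suppose that the covariance is a known constant outside the window. For $d=2$ the minimax error is then $\exp(-\Theta(\sqrt n))$, and we find the constant in the exponent when $\beta\ge4$ and the paths share their starting point. For $d\ge3$ and $\beta>2$ it is $n^{-s}$ up to logarithms, where $s=(\beta+\min\{2,d/2\})/(d-2)$. If the covariance is unknown everywhere and $\beta>2$, the error is $n^{-\min\{1,s\}+o(1)}$, with $s=\infty$ for $d=2$. Without time-homogeneity, or with training on the last short step only, no method beats $n^{-(\beta+2)/d}$. The results count paths and do not bound computing time.

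## 1 Introduction

The price of an American option is the value of an optimal stopping problem. With several underlying assets it is usually computed from sample paths, often by methods that see the model only through those paths. A basic question about such methods is how much accuracy $n$ paths can deliver.

The standard approach fits a separate regression at each exercise date (Carrière, 1996; Longstaff and Schwartz, 2001; Tsitsiklis and Van Roy, 2001). For a fixed basis its sampling error is of order $n^{-1/2}$ (Clément et al., 2002). Egloff (2005) and Zanger (2013) give nonparametric bounds. Belomestny (2011) obtains faster rates under margin conditions, for the loss of an exercise rule rather than the error of a price estimate. Other guarantees use more than a sample of paths: Belomestny et al. (2020) use transition densities, and Goldberg and Chen (2018) restart a simulator from chosen histories.

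Multerer, Schneider and Segala (2026) start from the observation that a time-homogeneous model has the same conditional expectation operator at every date. They learn it once, as a low-rank conditional mean embedding of the transitions at the last date, and apply it throughout the backward recursion. Their motivation is computational. Their error bound grows linearly with the number of dates and decays more slowly than $n^{-1/2}$. This leaves open what reuse of the operator is worth statistically.

We answer this question for risk-neutral diffusions. No-arbitrage fixes the drift, and a path reveals the local covariance wherever it goes, so the remaining uncertainty lies in the holes between the paths. At a given date, a path lies in a ball of radius $h$ with probability of order $h^d$. It visits the ball at *some* date with probability of order $h^{d-2}$, or $1/\log(1/h)$ in the plane. Time-homogeneity makes every such visit useful at every date.

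We assume continuously recorded paths, known cost of carry, a uniformly elliptic $\beta$-Hölder covariance and Lipschitz semiconvex payoffs. Our contributions are the following.

1. For two assets and a covariance that is a known constant outside a bounded window, the minimax pricing error is $\exp(-\Theta(\sqrt n))$ for every $\beta>0$. For $\beta\ge4$ and a common starting point we identify the constant in the exponent.
2. In the same setting with $d\ge3$ and $\beta>2$, the error is $n^{-s}$ up to logarithms, where $s=(\beta+\min\{2,d/2\})/(d-2)$. One arbitrage-free operator, learned without reference to any payoff, attains this rate for all payoffs at once.
3. For a covariance unknown on all of $\mathbb R^d$ and $\beta>2$, the exponent becomes $\min\{1,s\}$. In particular, the error is $n^{-1+o(1)}$ for two to six assets.
4. A method that must allow for time-dependent covariances, or that sees only a last step of length at most $n^{-2/d}$, has error at least of order $n^{-(\beta+2)/d}$.

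The polynomial rates need only polynomially many recorded dates. The root-exponential upper bound uses root-exponentially many.

Several ingredients have well-known origins. Estimating a diffusion coefficient from realized variation is classical (Florens-Zmirou, 1993; Hoffmann, 1999). The hole sizes are those of Brownian cover times (Dembo et al., 2003, 2004). Correcting an interpolant by random sampling goes back to Bakhvalov (1959), and exponents of a similar minimum form occur in the randomized complexity of linear elliptic equations (Heinrich, 2006). Our stability estimate starts from the gamma-weighted error formula of El Karoui et al. (1998). One lower bound uses the antichain argument of Erdős (1945). We know of no earlier minimax rates for option prices under this observation scheme.

Section 2 sets up the problem and Section 3 constructs the estimator. Section 4 bounds its error, and Section 5 derives the minimax pricing rates. Section 6 compares other ways of using the paths, and Section 7 concludes. The proofs are in Appendices A–F, and the classical facts they use are stated in Appendix G.

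## 2 American option pricing

### 2.1 Model and payoffs

Let $d\ge2$. Under the pricing measure, the log-prices solve
$$
dX_t=\big(b-\tfrac12\operatorname{diag}a(X_t)\big)\,dt+a(X_t)^{1/2}\,dW_t .
$$
The vector $b$ is the known cost of carry, that is, the interest rate minus the dividend yields. The generator is
$$
L_au=\tfrac12\,a:\Gamma u+b\cdot\nabla u,\qquad \Gamma u=\nabla^2u-\operatorname{diag}(\nabla u).
$$
We write $P_t$ for the transition operator and $p_t(x,y)$ for its density.

Fix $\beta>0$ and $M>1$. Let $\mathcal A$ be the set of symmetric matrix fields with $\|a\|_{C^\beta(\mathbb R^d)}\le M$ and $a\succeq M^{-1}I$. For integer $\beta$, the space $C^\beta$ means $C^{\beta-1,1}$. Fix a bounded open cube $\mathcal O$, called the *window*, and a constant matrix $a_0\in\mathcal A$ of norm less than $M$. Set
$$
\mathcal A_{\mathcal O}=\{a\in\mathcal A:\ a=a_0\text{ outside }\mathcal O\}.
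$$

Let $\mathcal G$ consist of the discounted payoffs $g:[0,T]\times\mathbb R^d\to\mathbb R$ that are 1-Lipschitz and for which $g(t,x)+|x|^2/2$ is convex in $x$. Up to a constant factor, this includes the basket puts $e^{-rt}(K-\sum_iw_ie^{x_i})^+$ with $w_i\ge0$, as well as puts on the minimum and on the geometric mean. The American price at spot $x$ is
$$
V_a^g(x)=\sup_{\tau\le T}\mathbb E^a_x\,g(\tau,X_\tau).
$$

We write $\lesssim$ for inequality up to a constant. Constants may depend on $d,\beta,M,T,b,\mathcal O,a_0$ and on auxiliary parameters that have been fixed. They do not depend on $n$, on the bandwidth $h$, or on the choice of $a\in\mathcal A$ and $g\in\mathcal G$. Since $|V_a^g(x)-g(0,x)|\lesssim1$, the prices in any two models differ by a bounded amount.

### 2.2 Pricing from paths

We observe $n$ independent paths $(X_t)_{0\le t\le T}$. The initial law $\nu$ is any fixed law on $\mathcal O$, for instance a point mass. For a class $\mathcal C$ of covariances, the minimax pricing error is
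$$
R_n(\mathcal C)=\inf_{\hat V}\ \sup_{a\in\mathcal C}\ \mathbb E^a\sup_{g\in\mathcal G}\ \sup_{x\in\mathcal O}\big|\hat V^g(x)-V_a^g(x)\big|,
$$
where the infimum runs over all estimators, possibly randomized. Throughout,
$$
\gamma=\min\{2,d/2\},\qquad s=\frac{\beta+\gamma}{d-2},\qquad
q(h)=\begin{cases}1/\log(1/h),&d=2,\\ h^{d-2},&d\ge3,\end{cases}
$$
with $s=\infty$ when $d=2$.

## 3 Learning the operator from all dates

The quadratic variation of a path determines $a(X_t)$ for every $t$. We use these values to build a covariance $\hat a$. The learned one-step operator is then $\exp(\Delta t\,L_{\hat a})$, for any step $\Delta t$. It is the transition operator of a risk-neutral diffusion, so it is positive and free of arbitrage.

The construction is local. Fix a cube $B$, a smooth cutoff $\chi$ supported in $B$, and a duration $\theta>0$. Suppose that we have $m$ path pieces of duration $\theta$ that start in $B$ and are independent given their starting points. We estimate $\chi a$. Cover the 1-neighbourhood of $B$ by grid cells $Q$ of side $h$, and consider the times $t_i=ih^2\le\theta-2h^2$.

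### 3.1 Pilot estimate

From the first half of the pieces, choose one point $X_{t_i}$ in each cell. On overlapping blocks of $\kappa^d$ cells, fit polynomials of degree $\lceil\beta\rceil-1$ to the observed values of $a$ by least squares. Here $\kappa$ is a large constant. Join the fits by a smooth partition of unity at scale $h$. With a fixed cutoff, blend the result into $a_0$ at distances between $1/2$ and $3/4$ from $B$. This gives a pilot covariance $\tilde a$ with transition density $\tilde p$.

### 3.2 Kernel correction

The pilot error has size $h^\beta$, and it may have the same sign in all holes. To make the errors cancel, we sample the residual at one nearly uniform point in each cell. The paths supply such points by rejection sampling. Let $k$ be a smooth radial probability density supported in the unit ball, let $k_h=h^{-d}k(\cdot/h)$, and let $c_*>0$ be a small constant.

> **Algorithm 1 (Offline estimate of $\chi a$).**
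>
> 1. Compute the pilot $\tilde a$. If $d=2$, return $\hat a_\chi=\chi\tilde a$.
> 2. Go through the remaining pieces one after another, each in time order. Whenever $X_{t_i}$ and $X_{t_i+h^2}$ lie in the same cell $Q$, and $Q$ has no stored point, store $\xi_Q=X_{t_i+h^2}$ with probability $\min\{1,\,c_*h^{-d}/\tilde p_{h^2}(X_{t_i},X_{t_i+h^2})\}$.
> 3. With $e_1=\chi(a-\tilde a)$, return
> $$\hat a_\chi=\chi\tilde a+\sum_Qh^d\,e_1(\xi_Q)\,k_h(\cdot-\xi_Q).$$
>
> If some cell stays empty in step 1 or 2, or if the pilot is not elliptic, return $\chi a_0$.

The output has $O(h^{-d})$ coefficients and depends on neither the payoff nor the exercise date.

## 4 Convergence rate for the estimated covariance

Cancellation is measured by a norm of negative order. Let $J$ be the convolution kernel of $(1-\Delta)^{-1}$, and put $\|e\|_{-2}=\|J*e\|_\infty$. Note that $\|e\|_{-2}\le\|e\|_\infty$.

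**Theorem 4.1 (Covariance error).** *Let $d=2$ and $\beta>0$, or $d\ge3$ and $\beta>2$. Fix $A>0$. For $a\in\mathcal A$ and small $h$, the following holds with probability at least $1-Ch^{-d}e^{-cmq(h)}-h^A$:*
$$
\|\hat a_\chi\|_{C^\beta}\lesssim1,\qquad\|\hat a_\chi-\chi a\|_\infty\lesssim h^\beta,
$$
*and, if $d\ge3$,*
$$
\|\hat a_\chi-\chi a\|_{-2}\lesssim h^{\beta+\gamma}\log(1/h).
$$
*The constants are unchanged when $B$ and $\chi$ are translated.*

The proof is in Appendix A. With $c_1$ small and $C_1$ large, the bandwidths
$$
h_m=e^{-c_1\sqrt m}\quad(d=2),\qquad h_m=\Big(\frac{C_1\log m}{m}\Big)^{1/(d-2)}\quad(d\ge3)\tag{4.1}
$$
make the failure probability at most $2h_m^A$ for large $m$.

## 5 Offline training and pricing error

We now pass from covariances to prices. The next bound makes no assumption on the exercise boundary.

**Proposition 5.1 (Stability).** *Let $a,a'\in\mathcal A$ and $g\in\mathcal G$.*

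*(i) For every $\beta>0$, we have $\|V_a^g-V_{a'}^g\|_\infty\lesssim\|a-a'\|_\infty$.*

*(ii) Let $\beta>2$. Suppose that $a'-a=\sum_ze_z$ is a finite sum of compactly supported fields with $\|e_z\|_{C^1}\lesssim1$ and $\|e_z\|_{-2}\le\delta_z\le1/2$. Let $H_z(x)$ be the larger of the probabilities, under $a$ and under $a'$, that a path from $x$ comes within distance one of $\operatorname{supp}e_z$ by time $T$. Then*
$$
|V_a^g(x)-V_{a'}^g(x)|\lesssim\sum_zH_z(x)\,\delta_z\log^3(1/\delta_z).
$$

The proof is in Appendix B. As $M$ is arbitrary, the proposition also applies to our estimates, which lie in a class with a larger constant. An estimate that falls outside this larger class is replaced by $a_0$.

**Theorem 5.2 (Minimax rates on a window).** *For all large $n$, the following bounds hold.*

*(i) If $d=2$ and $\beta>0$, then*
$$e^{-C\sqrt n}\le R_n(\mathcal A_{\mathcal O})\le e^{-c\sqrt n}.$$

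*(ii) If $d\ge3$ and $\beta>2$, then*
$$c\,n^{-s}\le R_n(\mathcal A_{\mathcal O})\le C\,n^{-s}(\log n)^{s+4}.$$

*The upper bounds are attained by $\hat V^g=V^g_{\hat a}$, with one covariance $\hat a$ for all $g$.*

For the upper bounds, take $\chi=1$ on $\mathcal O$, $\theta=T$, $m=n$, $h=h_n$ and $A=\beta+2$. Put $\hat a=\hat a_\chi+(1-\chi)a_0$, so that $\hat a-a=\hat a_\chi-\chi a$. Theorem 4.1 and Proposition 5.1 give an expected error of order $h^\beta$ for $d=2$, and of order $h^{\beta+\gamma}\log^4(1/h)$ for $d\ge3$. The lower bounds are proved in Appendix C.

**Remark 5.3 (Individual options).** Suppose that $b=0$ and $r>0$, as for options on futures. Let $G\ge0$ be bounded, continuous and not identically zero, and let it vanish on a ball in $\mathcal O$. Appendix C shows that the lower bounds of Theorem 5.2 hold for the single payoff $e^{-rt}G(x)$, with constants depending on $r$ and $G$. This covers every basket put that is out of the money somewhere in the window.

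In the plane, the exponent is governed by the least visited point. For paths started at $x_0\in\mathcal O$, define
$$
\Lambda_a(y)=\pi\sqrt{\det a(y)}\int_0^Tp_t(x_0,y)\,dt,\qquad
\Lambda_*=\inf_{a\in\mathcal A_{\mathcal O}}\ \inf_{y\in\mathcal O}\Lambda_a(y)\in(0,\infty).
$$

**Theorem 5.4 (Exact exponent for two assets).** *If $d=2$, $\beta\ge4$ and $\nu=\delta_{x_0}$, then*
$$
\lim_{n\to\infty}n^{-1/2}\log R_n(\mathcal A_{\mathcal O})=-2\sqrt{\beta\Lambda_*}.
$$

The proof is in Appendix D. When the covariance is unknown everywhere, the region that no path reaches imposes a further limit.

**Theorem 5.5 (Minimax rates on the whole space).** *If $d\ge2$ and $\beta>2$, then*
$$
R_n(\mathcal A)=n^{-\min\{1,s\}+o(1)}.
$$

The proof is in Appendix E. Continuous records are not needed for the upper bounds.

**Corollary 5.6 (Finitely many dates).** *Theorems 5.2(ii) and 5.5 remain true if the paths are recorded at $N\ge n^C$ equally spaced dates. Theorem 5.2(i) remains true if $N\ge e^{C\sqrt n}$.*

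*Proof.* Discarding data preserves the lower bounds. For the upper bounds, round $h^2$ and $\theta$ to multiples of $T/N$. Replace each value $a(X_t)$ by the normalized realized covariance over the next $\lfloor\sqrt N\rfloor$ steps. Put $\alpha=\min\{\beta,1\}$. By the Burkholder–Davis–Gundy inequality, the error is $O(N^{-\alpha/4})$ in every $L^p$. Hence all these errors are at most $N^{-\alpha/5}\le h^{\beta+2}$, outside an event whose probability decays faster than any power of $N$.

Such errors do not affect the bounds on the pilot. Step 2 uses only the pilot and the positions. Step 3 changes by $O(h^{\beta+2})$ in the supremum norm and by $O(1)$ in $C^\beta$. Thus the bounds of Theorem 4.1 persist. ∎

## 6 Comparison with other uses of the paths

The gain requires both time-homogeneity and the pooling of dates.

**Proposition 6.1.** *Let $d\ge2$ and $\beta>0$. For large $n$, the minimax pricing error is at least $c\,n^{-(\beta+2)/d}$ in each of the following settings.*

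*(i) Whole paths are observed, but $\mathcal A_{\mathcal O}$ is replaced by the analogous class of covariances $a(t,x)$, defined with the parabolic Hölder norm of order $\beta$.*

*(ii) The class is $\mathcal A_{\mathcal O}$, but the paths are observed only on $[T-\Delta t,T]$, where $\Delta t\le n^{-2/d}$.*

The proof is in Appendix F. Setting (i) is the one for which date-by-date regression is designed. Setting (ii) corresponds to training on the last step, as in Multerer et al. (2026), when the dates are dense. Table 1 collects the rates.

| Setting | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| All dates, window | $e^{-\Theta(\sqrt n)}$ | $n^{-(\beta+3/2)}$ | $n^{-(\beta+2)/(d-2)}$ |
| All dates, whole space | $n^{-1}$ | $n^{-1}$ | $n^{-\min\{1,(\beta+2)/(d-2)\}}$ |
| Time-dependent or last step only, window (lower bound) | $n^{-(\beta+2)/2}$ | $n^{-(\beta+2)/3}$ | $n^{-(\beta+2)/d}$ |

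*Table 1: Pricing error for $\beta>2$, up to factors $n^{o(1)}$.*

## 7 Conclusion

Learning one operator from all dates changes the attainable accuracy. On a window, with $\beta>2$ and $d\ge4$, it replaces $d$ by $d-2$ in the exponent $(\beta+2)/d$ that limits date-specific methods. For two assets it turns a polynomial rate into a root-exponential one.

The results rely on ellipticity and on a drift fixed by no-arbitrage, so they do not cover a non-traded factor with unknown drift. They also do not address the cost of solving the learned stopping problem. We leave open the sharp rate for $d\ge3$ and $\beta\le2$, and the planar constant for $\beta<4$.

## Appendix A. Proof of Theorem 4.1

The labels (G1)–(G5) refer to Appendix G.

*Coverage.* Fix a cell $Q$ and one piece. Let $Z$ count the times $t_i\ge\theta/2$ with $X_{t_i}\in Q$. By (G1) and the Markov property,
$$
\mathbb EZ\gtrsim h^{d-2},\qquad\mathbb EZ^2\lesssim\mathbb EZ\sum_{1\le j\le\theta/h^2}j^{-d/2}.
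$$
Hence $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\gtrsim q(h)$. The first half of the pieces therefore fills all cells, except with probability $Ch^{-d}e^{-cmq(h)}$.

*Pilot.* For large $\kappa$, Markov's polynomial inequality gives the usual norming property (Wendland, 2005). On a block, a polynomial of the given degree is bounded by twice its largest absolute value on any set that meets every cell. Apply this to the difference between the fit and a Taylor polynomial of $a$. The $j$-th derivatives of the fit then have error $O(h^{\beta-j})$ for $j<\beta$. The partition of unity has bounded overlap, and its $j$-th derivatives are $O(h^{-j})$. It follows that
$$
\|\tilde a\|_{C^\beta}\lesssim1,\qquad|\nabla^j(\tilde a-a)|\lesssim h^{\beta-j}\quad(j<\beta)\tag{A.1}
$$
where the second bound holds within distance $1/2$ of $B$. In particular, $\tilde a$ is uniformly elliptic. This settles $d=2$. From now on let $d\ge3$ and $\beta>2$, and condition on the pilot.

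*The stored points are nearly uniform.* Let $x,y$ lie in one cell that meets $B$, and put $t=h^2$. Duhamel's formula gives
$$
p_t(x,y)-\tilde p_t(x,y)=\frac12\int_0^t\!\!\int p_u(x,w)\,(a-\tilde a)(w):\Gamma_w\tilde p_{t-u}(w,y)\,dw\,du .
$$
For $u\le t/2$, apply (G1) directly. For $u>t/2$, first move the derivatives onto $p_u\,(a-\tilde a)$ by integration by parts. By (A.1), $|\nabla^j(a-\tilde a)|\lesssim h^{2-j}$ near $B$ for $j\le2$. Points $w$ farther than $1/2$ from $B$ contribute $O(e^{-c/h^2})$. Thus $|p_t-\tilde p_t|\lesssim h^{2-d}$.

In every cell, $p_t$ and $\tilde p_t$ are both of order $h^{-d}$. For small $c_*$, the minimum in step 2 is therefore given by its second entry, and each trial succeeds with probability bounded below. By the coverage estimate, all cells receive a stored point, except with probability $Ch^{-d}e^{-cmq(h)}$. Condition on the history up to the start of a trial and on its success. If its cell $Q$ meets $B$, the stored point has density
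$$
\text{const}\cdot(p_t/\tilde p_t)\,1_Q=(1+O(h^2))\,h^{-d}1_Q.\tag{A.2}
$$

*Error bounds.* The correction in step 3 is a sum of bumps of width $h$ and height $O(h^\beta)$ with bounded overlap. This gives the first two assertions. With $J_h=J*k_h$,
$$
J*(\hat a_\chi-\chi a)(x)=J*(k_h*e_1-e_1)(x)+\sum_Q\Big[h^dJ_h(x-\xi_Q)e_1(\xi_Q)-\int_QJ_h(x-y)e_1(y)\,dy\Big].
$$
Since $k$ is radial, Newton's theorem gives $k_h-\delta_0=\Delta E_h$ with $E_h$ compactly supported and $\|E_h\|_1\lesssim h^2$. Also $\Delta J=J-\delta_0$. The first term is therefore $O(h^{\beta+2})$.

Order the sum by the times at which the points are stored. By (A.2), the conditional means of its terms add up to $O(h^{\beta+2})$. We have $J_h(z)\lesssim(h+|z|)^{2-d}e^{-|z|/2}$. The terms thus have predictable bounds whose squares sum to at most
$$
Ch^{2\beta+d}\int(h+|z|)^{4-2d}e^{-|z|}\,dz\lesssim h^{2\beta+2\gamma}\log(1/h).
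$$
Azuma's inequality bounds the sum by $Ch^{\beta+\gamma}\log(1/h)$. By increasing $C$, the failure probability becomes any prescribed power of $h$.

The sum is Lipschitz in $x$, because it is the convolution of $J$ with a bounded function. It is negligible beyond distance $C\log(1/h)$ from $B$. A union bound over a net of mesh $h^{\beta+2}$ completes the proof. ∎

## Appendix B. Proof of Proposition 5.1

Mollification preserves $\mathcal G$ and changes prices by a uniformly small amount, so we may take $g$ smooth. Let $V(t,y)$ be the value function under $a$, and let $\tau$ be the first entry time of $(t,X_t)$ into $\{V=g\}$. Primes refer to the model $a'$. Using $\tau$ in that model, (G3) gives
$$
V^g_{a'}(x)-V^g_a(x)\ge\mathbb E'_xV(\tau,X_\tau)-V(0,x)=\frac12\,\mathbb E'_x\int_0^\tau\big((a'-a):\Gamma V\big)(t,X_t)\,dt.\tag{B.1}
$$
The roles of $a$ and $a'$ can be exchanged, so it suffices to bound the absolute value of the right side.

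We shall restart the process at stopping times, so we allow any maturity $T_0\in(0,T]$. By (G3), $V=U+w$, where
$$
U(t,\cdot)=P_{T_0-t}\,g(T_0,\cdot),\qquad w(t,\cdot)=\int_0^\infty P_uf(t+u,\cdot)\,du .
$$
Here $0\le f\lesssim1$, and $f$ vanishes on $\{V>g\}$ and after $T_0$. Let $\rho(t,\cdot)$ be the density under $a'$ of $X_t$ on the event $\{t<\tau\}$. The essential fact is that
$$
\rho\ge0,\qquad f\ge0,\qquad\rho f=0.\tag{B.2}
$$
Set $\rho(t,\cdot)=0$ and $p'_t=0$ for $t\le0$. For $0\le t_0<T_0$, $\sigma=\tau\vee t_0$ and almost every $t\in(t_0,T_0)$, the strong Markov property gives
$$
\rho(t,y)=\mathbb E'_x\big[p'_{t-t_0}(X_{t_0},y)-p'_{t-\sigma}(X_\sigma,y)\big].\tag{B.3}
$$
Double integrals below run over $(0,T_0)\times\mathbb R^d$. Put $I(e)=\iint\rho\,e:\Gamma V$.

*Step 1: a crude bound.* The Lipschitz property and (G1) give $|\Gamma U|\lesssim(T_0-t)^{-1/2}$. By (G3), $\Gamma w$ is bounded in $L^p$ over each unit spatial cube, for every finite $p$. Also $\rho\lesssim\varphi_t(x-\cdot)$. Apply Hölder's inequality with $p>(d+2)/2$ and sum over the cubes. This yields
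$$
|I(e)|\lesssim\|e\|_\infty,\qquad|I(e)|\lesssim\|e\|_\infty\,e^{-c/T_0}\ \text{ if }\operatorname{dist}(x,\operatorname{supp}e)\ge1.\tag{B.4}
$$
Part (i) follows.

Now let $\beta>2$, and let $e$ have compact support, $\|e\|_{C^1}\lesssim1$ and $\|e\|_{-2}\le\delta\le1/2$. Put $\varepsilon=\delta^2$ and $\ell=\log(1/\delta)$. We claim that
$$
|I(e)|\lesssim T_0^{-1/2}\,\delta\,\ell^2.\tag{B.5}
$$

*Step 2: regularization.* Let $\rho_\varepsilon=\rho*\varphi_\varepsilon$, the convolution being in space. Placing derivatives on the wider factor, (G1) gives
$$
|\nabla^j(p'_t(x,\cdot)*\varphi_\varepsilon)|\lesssim(t+\varepsilon)^{-j/2}\varphi_{2(t+\varepsilon)}(x-\cdot),\qquad j\le2.\tag{B.6}
$$
Together with (B.3) for $t_0=0$, these kernel bounds show that $\iint|\nabla\rho|\lesssim1$ and $\iint|\nabla^2\rho_\varepsilon|\lesssim\ell$. Define
$$
w_\varepsilon(t,\cdot)=\int_\varepsilon^\infty P_uf(t+u,\cdot)\,du,\qquad V_\varepsilon=U\,1_{\{t<T_0-\varepsilon\}}+w_\varepsilon .
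$$
We make three replacements in $I(e)$.

- Removing $U$ after time $T_0-\varepsilon$ costs $O(\delta)$.
- Replacing $w$ by $w_\varepsilon$ costs $O(\delta)$. Indeed, $|\nabla(w-w_\varepsilon)|\lesssim\delta$, and one derivative can be moved onto $\rho e$.
- Replacing $\rho$ by $\rho_\varepsilon$ then costs $O(\delta\ell)$. This follows from (B.3), from $|\Gamma V_\varepsilon|\lesssim\ell+(T_0-t)^{-1/2}$, and from $\|p'_t(x,\cdot)-p'_t(x,\cdot)*\varphi_\varepsilon\|_1\lesssim\delta t^{-1/2}$.

What remains is $\int e:\Xi$, where $\Xi=\int_0^{T_0}\rho_\varepsilon\Gamma V_\varepsilon\,dt$. Its absolute value is at most $\delta\|(1-\Delta)\Xi\|_1$. By Leibniz's rule, (B.5) follows once we show
$$
\iint|\nabla^j\rho_\varepsilon|\,|\nabla^k\Gamma V_\varepsilon|\lesssim T_0^{-1/2}\ell^2,\qquad j+k\le2.\tag{B.7}
$$

*Step 3: the exercise premium.* Let $\varepsilon\le u\le T$ and $z\in\mathbb R^d$. By (B.2),
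$$
\iint f(t,y)\,\rho(t-u,y+z)\le\iint f(t,y)\big[\rho(t-u,y+z)+\rho(t-u,y-z)-2\rho(t,y)\big].
$$
By (G1), the same difference formed with $p'_t(x,\cdot)$ in place of $\rho(t,\cdot)$ has $L^1$ norm $O(\min\{1,(u+|z|^2)/t\})$. By (B.3) and the bound on $f$, the right side is therefore $O((u+|z|^2)\ell)$.

Put $F_u(t,\cdot)=\varphi_u*f(t+u,\cdot)$. Averaging the last estimate over Gaussian shifts gives
$$
\iint\rho_\varepsilon(t,y+z)\,F_u(t,y)\lesssim(u+|z|^2)\,\ell.\tag{B.8}
$$
We deduce that
$$
\iint|\nabla^j\rho_\varepsilon|\,F_u\lesssim u^{1-j/2}\ell,\qquad j=0,1,2.
$$
For $j=0$ this is (B.8), and for $j=2$ it follows from $F_u\lesssim1$. For $j=1$, take $z$ of length $\sqrt u$ along a coordinate axis. Taylor's formula gives
$$
|z\cdot\nabla\rho_\varepsilon(t,y)|\le\rho_\varepsilon(t,y+z)+\rho_\varepsilon(t,y)+u\int_0^1|\nabla^2\rho_\varepsilon(t,y+vz)|\,dv,
$$
and each term on the right integrates against $F_u$ to $O(u\ell)$.

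By (G1), $|\nabla^k\Gamma w_\varepsilon|\lesssim\int_\varepsilon^Tu^{-1-k/2}F_u\,du$. The contribution of $w_\varepsilon$ to (B.7) is thus at most $C\ell\int_\varepsilon^Tu^{-(j+k)/2}du\lesssim\ell^2$.

*Step 4: the European part.* Write $G=g(T_0,\cdot)$ and $\mu=1+|\nabla^2G|$. Semiconvexity gives $|\nabla^2G|\le\Delta G+2d$. As $G$ is Lipschitz, it follows that $\varphi_v*\mu\lesssim v^{-1/2}$ for bounded $v$.

Fix $y$ and $v$. Two applications of the Gaussian $L^1$ Poincaré inequality give an affine function $l$ with $|\nabla l|\le1$ and
$$
(\varphi_v*|G-l|)(y)\lesssim v\,(\varphi_v*\mu)(y).
$$
The function $P_vl-l$ solves the backward equation with zero data and a source bounded in $C^\beta$. By Schauder's estimates, the derivatives of $P_vl$ of orders one to four are bounded. Applying (G1) to $P_v(G-l)$, we obtain
$$
|\nabla^k\Gamma P_vG|\lesssim v^{-k/2}\,\varphi_v*\mu,\qquad k\le2.
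$$

Split $(0,T_0-\varepsilon)$ into $O(\ell)$ blocks on which $u\le T_0-t\le2u$, with $u=2^i\varepsilon$. On such a block, use (B.3) with $t_0=(T_0-2u)^+$, and then (B.6). The contribution of the block to (B.7) is at most
$$
C\,u^{1-(j+k)/2}\,\ell\ \sup_\sigma\mathbb E'_x(\varphi_{8u}*\mu)(X_\sigma),
$$
where $\sigma$ runs over stopping times with values in $[t_0,T_0]$. For a suitable constant $C_2$, the lower bound in (G1) gives $\varphi_{8u}(X_\sigma-\cdot)\lesssim p'_{T_0+C_2u-\sigma}(X_\sigma,\cdot)$. By the strong Markov property, the expectation is at most $CP'_{T_0+C_2u}\mu(x)\lesssim T_0^{-1/2}$. Summing over the blocks proves (B.7), and hence (B.5).

*Step 5: localization.* The right side of (B.1) is linear in $a'-a$. For the term $e_z$, restart the process when it first comes within distance one of $\operatorname{supp}e_z$. This happens before $\tau$ with probability at most $H_z(x)$. If it happens at time zero, use (B.5) with $T_0=T$. Otherwise both (B.4) and (B.5) apply with the remaining maturity $T_0$, and
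$$
\min\{e^{-c/T_0},\,T_0^{-1/2}\delta\ell^2\}\lesssim\delta\ell^3 .
$$
This proves (ii). ∎

## Appendix C. Proof of the lower bounds in Theorem 5.2

Fix a smooth $\psi_0$ with $1_{B(0,1/2)}\le\psi_0\le1_{B(0,1)}$. A *bump at $y$* is the function $\psi=\epsilon h^\beta\psi_0((\cdot-y)/h)$, where $\epsilon>0$ is a small constant.

**Lemma C.1.** *There is a payoff $g\in\mathcal G$ with the following property. If $x,y\in\mathcal O$, $h$ is small, $\psi$ is a bump at $y$, and both $a$ and $a'=(1+\psi)a$ lie in $\mathcal A$, then*
$$
V^g_{a'}(x)-V^g_a(x)\gtrsim h^{\beta+d},\qquad V^g_{a'}(y)-V^g_a(y)\gtrsim h^{\beta+2}.\tag{C.1}
$$
*In the setting of Remark 5.3, let $G$ vanish on the ball $B_0$. Then (C.1) holds for $g=e^{-rt}G$ and for $x,y$ in the concentric ball of half the radius.*

*Proof.* Up to a constant factor, take
$$
g_\theta(t,x)=-x_1+b_1t-M(t-\theta)^+ .
$$
The drift of $g_\theta(t,X_t)$ is $\frac12a_{11}(X_t)-M1_{\{t>\theta\}}$, so stopping at $\theta$ is optimal in every model. For $t\le\theta$, the value function is
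$$
V(t,x)=-x_1+b_1t+\frac12\int_0^{\theta-t}P_ua_{11}(x)\,du .
$$
Put $\alpha=\min\{\beta,1\}$. By (G1), $|\Gamma P_ua_{11}|\lesssim u^{\alpha/2-1}$. Hence $a:\Gamma V=a_{11}+O(\theta^{\alpha/2})\ge1/(2M)$ for a small fixed $\theta$. Itô's formula under $a'$ gives
$$
V^{g_\theta}_{a'}(x)-V^{g_\theta}_a(x)\ge\frac1{4M}\,\mathbb E'_x\int_0^\theta\psi(X_t)\,dt,\tag{C.2}
$$
and the lower bound in (G1) yields (C.1). For later use, note that when $a=a_0$, the drift formula gives (C.2) directly, for every $\theta\le T$ and for any admissible $\psi\ge0$, possibly time-dependent.

Now let $b=0$ and $g=e^{-rt}G$. The $a'$-diffusion is a time change of the $a$-diffusion: it reaches $X_t$ at time $A_t=\int_0^t(1+\psi(X_u))^{-1}du\le t$. Let $\tau$ be the first optimal time under $a$. Exercising at $A_\tau$ under $a'$ gives
$$
V^g_{a'}(x)-V^g_a(x)\ge r\,\mathbb E_x\big[(\tau-A_\tau)\,g(\tau,X_\tau)\big]\ge\frac r2\,\mathbb E_x\int_0^\tau\psi(X_t)\,V(t,X_t)\,dt .
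$$
On $[0,T/2]\times B_0$ we have $V\gtrsim1$ and $g=0$, so no exercise occurs there. The lower bound in (G1) for the process killed outside $B_0$ gives (C.1). ∎

Place disjoint closed balls $B_j$ of radius $h$ on a lattice inside $\mathcal O$, so that their number is of order $h^{-d}$. For Remark 5.3, place them in the half-ball of the lemma. Let $\psi_j$ be the corresponding bumps. For small $\epsilon$, all the fields
$$
a^\omega=\Big(1+\sum_j\omega_j\psi_j\Big)a_0,\qquad\omega_j\in\{0,1\},
$$
belong to $\mathcal A_{\mathcal O}$. By (G1), a path started in $B_j$ spends expected time at least $ch^d/q(h)$ there within time $T$. The total time spent in all balls up to time $2T$ is at most $2T$. The strong Markov property therefore gives, in each of these models,
$$
\sum_j\mathbb P(\text{the path visits }B_j\text{ by time }T)\lesssim h^{-d}q(h).\tag{C.3}
$$

*One bump.* Under $a_0$, some $B_j$ is visited with probability at most $Cq(h)$. On the event that all paths avoid $B_j$, the laws of the data under $a_0$ and $(1+\psi_j)a_0$ coincide, by (G4). Lemma C.1 gives
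$$
R_n(\mathcal A_{\mathcal O})\gtrsim h^{\beta+2}\,(1-Cq(h))^n .
$$
For $d=2$, take $h=e^{-\sqrt n}$. For $d\ge4$, take $h=n^{-1/(d-2)}$. This proves the lower bound in these dimensions.

*Many bumps.* For $d=3$, take $h=c/n$ with $c$ small, and draw $\omega$ uniformly. Let $\mathcal U$ be the set of balls that no path visits. By (C.3), $\mathcal U$ contains at least half of the balls with probability at least $1/2$. By (G4), the coordinates $(\omega_j)_{j\in\mathcal U}$ remain independent fair coins, given the data and the other coordinates.

Fix a spot $x$. Switching one coordinate from 0 to 1 raises $V^g_{a^\omega}(x)$ by at least $\zeta=ch^{\beta+d}$. The set of $(\omega_j)_{j\in\mathcal U}$ for which the price lies in a given interval of length less than $k\zeta$ thus contains no chain of $k+1$ elements. It is therefore a union of $k$ antichains. By Sperner's theorem, its conditional probability is at most $k|\mathcal U|^{-1/2}$.

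Take $k=\lfloor|\mathcal U|^{1/2}/2\rfloor$. Any estimator then errs by at least $k\zeta/3$ with conditional probability at least $1/2$. Hence $R_n(\mathcal A_{\mathcal O})\gtrsim h^{\beta+d/2}$, as required. ∎

## Appendix D. Proof of Theorem 5.4

*Hitting probabilities.* For a disc $B=B(y,h)\subset\mathcal O$, put $\ell=\log(1/h)$ and
$$
Z_B(t)=\frac1{|B|}\int_0^t\big(\pi\sqrt{\det a}\;1_B\big)(X_u)\,du .
$$
Then $\mathbb E_{x_0}Z_B(T)$ is the average of $\Lambda_a$ over $B$, so it is at least $\Lambda_*$. Fix $\theta\in(0,T]$. Integrating (G2) in time gives, uniformly in $x\in\overline{\mathcal O}$ and $t\in[\theta,T]$,
$$
\mathbb E_xZ_B(t)=\log\frac1{h+|x-y|}+O(1).
$$
Stopping at the first visit to $B$, we get
$$
\frac{\Lambda_*}{\ell+C}\le\mathbb P(\text{visit }B)\le\frac{\mathbb E_{x_0}Z_B(T+\theta)}{\ell-C_\theta},\tag{D.1}
$$
where the upper bound holds for small $h$. Let $B'\subset\mathcal O$ be a second disc of radius $h$, with centre at distance $e^{-\ell'}$ from $y$, where $0\le\ell'\le\ell$. The same argument applied to $Z_B+Z_{B'}$ gives
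$$
\mathbb P(\text{visit }B\cup B')\ge\frac{2\Lambda_*}{\ell+\ell'+C}.\tag{D.2}
$$

*Upper bound.* Choose any $\hat a\in\mathcal A_{\mathcal O}$ that agrees with the observed values of $a$ along the paths. The class is compact in the supremum norm, so the choice can be made measurably. The error $e=\hat a-a$ vanishes on the paths and outside $\mathcal O$.

Fix $y$ and a dyadic $h\le1$, and consider a block of $\kappa^2$ squares of side $h$ centred at $y$. If each square contains a zero of $e$, the norming property of Appendix A gives $|e(y)|\lesssim h^\beta$. By (D.1), this condition fails with probability at most $C\exp(-\Lambda_*n/(\log(1/h)+C))$. Summing over the largest scale at which it fails,
$$
\mathbb E|e(y)|\lesssim\sum_{i\ge0}\exp\Big(-\beta i\log2-\frac{\Lambda_*n}{i\log2+C}\Big)\lesssim\sqrt n\,e^{-2\sqrt{\beta\Lambda_*n}}.
$$
The same bound holds for $\mathbb E\|e\|_1$. In the plane, $J\in L^p$ for every finite $p$, so $\|e\|_{-2}\lesssim\|e\|_1^{1-\iota}$ for every small $\iota>0$. By Proposition 5.1(ii), the pricing error is $O(\|e\|_1^{1-2\iota})$. Jensen's inequality and $\iota\downarrow0$ give the upper bound.

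*Lower bound.* Fix $\iota>0$. Choose $a_*\in\mathcal A_{\mathcal O}$ and $y_*\in\mathcal O$ with $\Lambda_{a_*}(y_*)<(1+\iota)\Lambda_*$. Necessarily $y_*\ne x_0$. By (G1) and (G4), $\Lambda_a(y)$ is continuous in $(a,y)$ for $y\neq x_0$, with the supremum norm on $\mathcal A$. Moving $a_*$ slightly towards $a_0$, we may assume that $\|a_*\|_{C^\beta}<M$.

Set $\ell=\sqrt{\Lambda_*n/\beta}$ and $h=e^{-\ell}$. Define $a^\omega$ and $\mathcal U$ as in Appendix C, with $a_*$ in place of $a_0$ and with the discs in a small fixed neighbourhood of $y_*$. For small $\theta$ and large $n$, (D.1) shows that one path visits a given disc with probability at most $(1+2\iota)\Lambda_*/\ell$. Hence, for every $\omega$,
$$
\mathbb E|\mathcal U|\gtrsim e^{(2-\beta-2\beta\iota)\ell}.
$$
A single disc is unvisited with probability $O(e^{-\beta\ell})$. By (D.2), two discs at distance $e^{-\ell'}$ are both unvisited with probability at most
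$$
C\exp\Big(-\frac{2\beta\ell^2}{\ell+\ell'}\Big)\le C\exp\Big(-\beta\ell-\frac\beta2(\ell-\ell')\Big).
$$
For each unit interval of values of $\ell'$ there are $O(e^{2\ell+2(\ell-\ell')})$ such pairs. Since $\beta\ge4$, it follows that $\mathbb E|\mathcal U|^2\lesssim\ell\,e^{(2-\beta)\ell}$. The second moment method gives
$$
\mathbb P(\mathcal U\ne\emptyset)\gtrsim\ell^{-1}e^{(2-\beta-4\beta\iota)\ell}.
$$
On this event, the coordinate of the first unvisited disc is a fair coin given everything else. By (C.1), it moves the price at the centre of that disc by at least $ch^{\beta+2}$. Thus
$$
R_n(\mathcal A_{\mathcal O})\gtrsim\ell^{-1}e^{-(2+4\iota)\beta\ell}.
$$
Since $\beta\ell=\sqrt{\beta\Lambda_*n}$, letting $\iota\downarrow0$ finishes the proof. ∎

## Appendix E. Proof of Theorem 5.5

*Upper bound.* Put $s'=\min\{1,s\}$ and fix a small $\eta>0$. Let $(\chi_z)_{z\in\mathbb Z^d}$ be a partition of unity by translates of one smooth nonnegative function, with $\chi_z$ supported in $B_z=z+[-1,1]^d$. For a small $\theta$ chosen below, let $m_z$ be the number of paths with $X_{T-\theta}\in B_z$, and let $\pi_z=\mathbb P(X_{T-\theta}\in B_z)$.

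Call $z$ *good* if $m_z\ge n^\eta$, and *bad* otherwise. For good $z$, run Algorithm 1 on the pieces of these $m_z$ paths over $[T-\theta,T]$. Use $h=h_{m_z}$ if $d\ge3$, and $h=1/n$ if $d=2$. Define the estimate $\hat a$ and an auxiliary covariance $a'$ by
$$
\hat a=\sum_{z\text{ good}}\hat a_{\chi_z}+\sum_{z\text{ bad}}\chi_za_0,\qquad
a'=\sum_{z\text{ good}}\hat a_{\chi_z}+\sum_{z\text{ bad}}\chi_za .
$$
Let $\varrho=C\sqrt{\log n}$, where $C$ is large and independent of $\eta$ and $\theta$. Use Gaussian tails, Chernoff's bound and Theorem 4.1 with $A$ large. Outside an event of probability $O(n^{-2})$, the following hold.

- Every good $z$ satisfies $|z|\le\varrho$ and $m_z\ge n\pi_z/2$.
- Every bad $z$ satisfies $n\pi_z\le2n^\eta$.
- For good $z$, $\|\hat a_{\chi_z}-\chi_za\|_{-2}\le\delta_z:=m_z^{-s'}\log^Cn$.
- Both $\hat a$ and $a'$ are elliptic and bounded in $C^\beta$, and $\|a'-a\|_\infty=o(1)$.

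Let $x\in\mathcal O$ and $|z|\le\varrho$. A path that comes within distance two of $B_z$ by time $T$ lies in $B_z$ at time $T+\theta$ with conditional probability bounded below. Apply the upper bound in (G5) at time $T+\theta$ and the lower bound at time $T-\theta$. The squared distances involved are $O(\log n)$. They change by $o(\log n)$ when $a$ is replaced by $a'$, or when the starting point moves within $\mathcal O$. Hence, if $\theta$ and the parameter $\iota$ in (G5) are small enough,
$$
\mathbb P_x(\text{come within distance two of }B_z\text{ by time }T)\lesssim n^\eta\pi_z\tag{E.1}
$$
under both $a$ and $a'$. There are $O(\log^{d/2}n)$ indices with $|z|\le\varrho$. Proposition 5.1(ii) now gives
$$
|V^g_a(x)-V^g_{a'}(x)|\lesssim n^\eta\log^Cn\sum_{z\text{ good}}\pi_z(n\pi_z)^{-s'}\lesssim n^{2\eta-s'}.
$$

The models $a'$ and $\hat a$ agree until the path enters a bad cube, and their value functions differ by a bounded amount. By dynamic programming, $|V^g_{a'}(x)-V^g_{\hat a}(x)|$ is at most a constant times the probability of such an entry under $a'$. By (E.1) and Gaussian tails, this probability is $O(n^{3\eta-1})$. Thus $R_n(\mathcal A)\lesssim n^{3\eta-s'}$.

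*Lower bound.* Since $\mathcal A\supset\mathcal A_{\mathcal O}$, it remains to show that $R_n(\mathcal A)\ge n^{-1-o(1)}$. Fix small $\iota,\theta>0$, and choose $z\in\mathbb R^d$ with $z^\top a_0^{-1}z=2T(1+\iota)\log n$. Compare $a_0$ with $(1+\epsilon\psi_0(\cdot-z))a_0$.

Under $a_0$, the process is a Brownian motion with constant drift. For large $n$ and any start in $\mathcal O$, it visits $B(z,1)$ by time $T$ with probability at most $1/n$. The two laws of the data therefore have overlap bounded below. It visits $B(z,1)$ by time $T-\theta$ with probability at least $n^{-(1+2\iota)T/(T-\theta)}$. By (G4), (G1) and (C.2) for the payoff $g_T$, the two prices differ by at least a constant multiple of this probability. Letting $\iota,\theta\downarrow0$ proves the claim. ∎

## Appendix F. Proof of Proposition 6.1

Take $h=n^{-1/d}$ and the balls $B_j$ of Appendix C. In each setting we find an alternative to $a_0$ that changes a price by at least $ch^{\beta+2}$, and changes the law of one observation by $O(1/n)$ in total variation. The laws of the whole sample then have overlap bounded below, which proves the proposition.

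For (i), use $(1+\psi_j(x)\psi_1(t/h^2))a_0$. Here $\psi_1\ge0$ is smooth, equals one on $[0,1/2]$ and vanishes beyond one. A path from the centre of $B_j$ stays within distance $h/2$ for a time $ch^2$ with probability at least $1/2$. So (C.2) gives the required change in price. The argument for (C.3), applied on $[0,2h^2]$, shows that a path visits $O(1)$ balls on average during $[0,h^2]$. Some $B_j$ is therefore visited during this period with probability $O(h^d)$, and (G4) applies.

For (ii), use $a'=(1+\psi_j)a_0$ and Lemma C.1. Put $t_1=T-\Delta t-h^2$, and consider the intermediate model that follows $a'$ until $t_1$ and $a_0$ afterwards. Its observation law differs from that under $a'$ by at most
$$
\mathbb P'(\text{visit }B_j\text{ during }[t_1,T])\lesssim h^{-2}\int_{t_1}^{T+h^2}\mathbb P'(X_t\in B_j)\,dt .
$$
To compare it with $a_0$, it suffices to compare the laws of $X_{T-\Delta t}$. Itô's formula for $P^{a_0}_{T-\Delta t-t}F$ with $|F|\le1$ bounds their distance by
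$$
Ch^\beta\int_0^{t_1}\frac{\mathbb P'(X_t\in B_j)}{T-\Delta t-t}\,dt .
$$
By (G1), $\mathbb P'(X_t\in B_j)\lesssim(\nu*\varphi_t)(B_j)$. The two bounds therefore sum over $j$ to $O(1+h^\beta\log(1/h))=O(1)$. For some $j$ their total is $O(h^d)$. ∎

## Appendix G. Classical facts on diffusions

The following statements hold uniformly over $a\in\mathcal A$.

**(G1) Gaussian bounds** (Friedman, 1964; Menozzi et al., 2021). There are constants $c_0,C_0>0$ such that, with $\varphi_t$ the centred Gaussian density of covariance $C_0tI$, on every bounded time interval
$$
p_t(x,y)\gtrsim\varphi_{c_0t}(x-y),\qquad|\nabla_x^jp_t(x,y)|\lesssim t^{-j/2}\varphi_t(x-y)\quad(j\le2).
$$
Consequently $|\partial_tp_t(x,y)|\lesssim t^{-1}\varphi_t(x-y)$. If $\beta>2$, interior Schauder estimates for the backward and forward equations extend the derivative bound to $\nabla^j_x$ with $j\le4$ and to $\nabla_y^j$ with $j\le2$. By the usual chaining argument, a Gaussian lower bound also holds for the process killed outside a ball, for $x,y$ in a smaller concentric ball.

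**(G2) Parametrix** (Friedman, 1964, Chapter 1). If $\beta>2$, then $p_t(x,y)$ differs by $O(t^{1/2}\varphi_t(x-y))$ from the centred Gaussian density of covariance $t\,a(y)$ evaluated at $y-x$.

**(G3) Obstacle problem** (Bensoussan and Lions, 1982; Krylov, 1980; Pascucci, 2011). Let $g$ be smooth with bounded derivatives. The value function $V$ lies locally in the parabolic Sobolev space $W^{1,2}_p$ for all finite $p$, and Itô's formula applies to it in every model of the class. The first entry into $\{V=g\}$ is optimal, and almost everywhere
$$
f:=-(\partial_t+L_a)V=-1_{\{V=g\}}(\partial_t+L_a)g\ge0 .
$$
For $g\in\mathcal G$, semiconvexity gives $f\lesssim1$. By the parabolic Calderón–Zygmund estimates, the solution with source $f$ and zero terminal value is bounded in $W^{1,2}_p$ over each unit spatial cube.

**(G4) Martingale problem** (Stroock and Varadhan, 1979). The law of the diffusion is unique and depends weakly continuously on $a$ under uniform convergence. Two such diffusions have the same law until they first reach the closure of the set where their coefficients differ. This also holds for time-dependent coefficients.

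**(G5) Sharp tail exponent.** Let $\beta>2$, and let $\operatorname{dist}_a$ be the distance of the Riemannian metric $a^{-1}$. For each $\iota\in(0,1)$ and all $t\in[T/2,2T]$,
$$
e^{-(1+\iota)\operatorname{dist}_a(x,z)^2/(2t)}\lesssim\mathbb P_x\big(X_t\in z+[-1,1]^d\big)\lesssim e^{-(1-\iota)\operatorname{dist}_a(x,z)^2/(2t)}.
$$
The metric has bounded curvature and is uniformly equivalent to the Euclidean one. For its Brownian motion, the bounds follow from the heat kernel estimate and Harnack inequality of Li and Yau (1986), applied to mollified metrics. The operator $L_a$ differs from half the Laplace–Beltrami operator by a bounded drift. Girsanov's theorem and Hölder's inequality transfer the bounds with an arbitrarily small change of $\iota$.
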